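# SIMULTANEOUS NORMAL APPROXIMATION OF CONDITIONAL DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The kernel estimate of the conditional density of $X_{i+1}$ given $X_i$, for a stationary mixing process, is known to be asymptotically normal at finitely many points. We approximate it by a Gaussian field on a whole compact rectangle, uniformly over all bands, and find the polynomial mixing rates this requires. We assume a Lipschitz kernel of compact support, smooth positive densities and polynomially decaying bandwidths. Let the smaller of the numerator and denominator windows have measure of order $n^{-\kappa}$, $0<\kappa<1$, and let the strong mixing coefficients be $O(j^{-\gamma})$. If the density of an observation given its past is bounded, then $\gamma>\max\{(1-\kappa)/(1+\kappa),\kappa/2\}$ suffices, and the term $\kappa/2$ can be dropped under absolute regularity at the same rate. If only joint densities of up to four observations are bounded, and $\kappa\ge1/3$, then $\gamma>(1+\kappa)/(1-\kappa)$ suffices. The approximation can fail for any exponent below these thresholds.

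Keywords: Conditional density estimation; strong mixing; confidence bands.
JEL No.: C14, C22

## 1 Introduction

At a given point, a kernel estimate computed from a weakly dependent time series usually has the limit distribution it would have under random sampling. Results of this kind go back to Roussas (1969) for Markov processes and Robinson (1983) for strongly mixing ones. For conditional densities, Theorem 3 of Chen, Linton and Robinson (2001) states a central limit theorem allowing different bandwidths in numerator and denominator. It assumes either that the strong mixing coefficients satisfy $\sum_{j\ge N}\alpha_j=o(N^{-1})$, or that the process is Markov with summable absolute regularity coefficients $\beta_j$. Its authors note an extension to finitely many points. Many questions, however, such as whether a parametric transition density fits, concern all points at once.

For independent data the maximal deviation of a density estimate was studied by Bickel and Rosenblatt (1973). The work closest to ours is that of Neumann (1998), who obtained simultaneous bands when $\beta_j$ decays exponentially, and Liu and Wu (2010), who treated functions of independent innovations. Zhao (2011) gave envelopes for transition densities of hidden Markov models. Normal approximations for maxima of many sums are available under absolute regularity (Chernozhukov, Chetverikov and Kato, 2019) and under strong mixing at exponential-type rates (Chang, Chen and Wu, 2024).

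Polynomial strong mixing is harder, because it supplies no dimension-free coupling with independent blocks. The usual remedy is to pay a mixing error at every point of a grid. In this way Hansen (2008) obtains uniform rates of convergence, with a mixing exponent exceeding 3 in two dimensions. We avoid that cost by showing that a grid point is very unlikely to be exceptional in many separated stretches of the sample. For bandwidths $a=n^{-\kappa/2}$ with $1/3\le\kappa<1$, in either leading case of Chen, Linton and Robinson, we then obtain a simultaneous central limit theorem from any exponent above $1/2$, provided the density of an observation given its past is bounded. We know of no earlier determination of the mixing rates needed for such a theorem.

Section 2 defines the estimate and its Gaussian counterpart. Section 3 gives the assumptions, the approximation and a confidence band. Section 4 gives counterexamples below the thresholds.

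## 2 Kernel Conditional Density Estimates as Random Fields

Let $\{X_i,\ i\in\mathbb Z\}$ be real and strictly stationary, and put $\mathcal F_i=\sigma(X_j,j\le i)$. Write $f(z)$ and $f(y,z)$ for the densities of $X_i$ and $(X_{i+1},X_i)$. The estimate of $f(y|z)=f(y,z)/f(z)$ is $\hat f_{abc}(y|z)=\hat f_{ab}(y,z)/\hat f_c(z)$, where

$$\hat f_{ab}(y,z)=\frac1{nab}\sum_{i=1}^nK\Big(\frac{y-X_{i+1}}a\Big)K\Big(\frac{z-X_i}b\Big),\qquad \hat f_c(z)=\frac1{nc}\sum_{i=1}^nK\Big(\frac{z-X_i}c\Big).$$

Put $\lambda=\min(ab,c)$ and $\nu=\int K^2$. The two leading cases are $a=b=c^{1/2}$ and $a=b=c$, and in both $\lambda=a^2$.

Fix a nondegenerate compact rectangle $R=J\times I$. For $(y,z)\in R$ let

$$T_n(y,z)=(n\lambda)^{1/2}\{\hat f_{abc}(y|z)-\bar f(y|z)\},\qquad \bar f(y|z)=E\hat f_{ab}(y,z)/E\hat f_c(z),$$

with $T_n\equiv0$ if $\hat f_c$ vanishes somewhere on $I$. Define a field on the disjoint union of $R$ and $I$ by

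$$Z_n(y,z)=\Big\{\frac{n\lambda}{f(y,z)}\Big\}^{1/2}(\hat f_{ab}-E\hat f_{ab})(y,z),\qquad Z_n(z)=\Big\{\frac{n\lambda}{f(z)}\Big\}^{1/2}(\hat f_c-E\hat f_c)(z).$$

When $\hat f_c>0$ on $I$,

$$T_n(y,z)=\{f(y,z)^{1/2}Z_n(y,z)-\bar f(y|z)f(z)^{1/2}Z_n(z)\}/\hat f_c(z).\tag{2.1}$$

Let $W$ and $W'$ be independent Gaussian white noises on the plane and the line, and set

$$\Gamma_n(y,z)=\frac{\lambda^{1/2}}{ab}\int K\Big(\frac{y-v}a\Big)K\Big(\frac{z-x}b\Big)W(dv,dx),\qquad \Gamma_n(z)=\frac{\lambda^{1/2}}c\int K\Big(\frac{z-x}c\Big)W'(dx),$$

$$G_n(y,z)=\{f(y,z)^{1/2}\Gamma_n(y,z)-f(y|z)f(z)^{1/2}\Gamma_n(z)\}/f(z).\tag{2.2}$$

The variance of $G_n(y,z)$ is

$$V_n(y,z)=\frac{\lambda}{ab}\,\frac{\nu^2f(y|z)}{f(z)}+\frac\lambda c\,\frac{\nu f(y|z)^2}{f(z)}.$$

We measure the error of approximation by

$$d_n=\sup_{h_1,h_2}\big|P(h_1\le T_n\le h_2\text{ on }R)-P(h_1\le G_n\le h_2\text{ on }R)\big|,$$

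where $h_1,h_2$ range over all functions from $R$ to $[-\infty,\infty]$. Bands that constrain one point give the pointwise central limit theorem, with the variance found by Chen, Linton and Robinson. Other bands give joint distributions at any number of points, and weighted suprema over any subset of $R$.

## 3 Asymptotic Theory and Confidence Bands

We use the following assumptions.

**Assumption P:** Any distinct variables among $X_0,X_1,X_j,X_{j+1}$ have a joint density that is bounded uniformly in $j\ge1$.

**Assumption C:** Given $\mathcal F_0$, $X_1$ has a conditional density bounded by a constant.

**Assumption M$_\alpha(\gamma)$:** The strong mixing coefficient between $\mathcal F_0$ and $\sigma(X_i,i\ge j)$ satisfies $\alpha_j=O(j^{-\gamma})$.

**Assumption M$_\beta(\gamma)$:** The corresponding absolute regularity coefficient satisfies $\beta_j=O(j^{-\gamma})$.

**Assumption K:** $K$ is a symmetric Lipschitz probability density vanishing outside $[-1,1]$.

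**Assumption B:** $\max(a,b,c)$ is polynomially small, that is, $O(n^{-\delta})$ for some $\delta>0$. Also $\lambda=n^{-\kappa+o(1)}$ with $0<\kappa<1$.

**Assumption D:** $f(\cdot)$ and $f(\cdot,\cdot)$ are positive and twice continuously differentiable near $I$ and $R$ respectively.

We consider three cases:

(i) P and M$_\alpha(\gamma)$ hold, with $\gamma>\max\{2,(1+\kappa)/(1-\kappa)\}$;

(ii) C and M$_\alpha(\gamma)$ hold, with $\gamma>\max\{(1-\kappa)/(1+\kappa),\kappa/2\}$;

(iii) C and M$_\beta(\gamma)$ hold, with $\gamma>(1-\kappa)/(1+\kappa)$.

**Remarks:** (1) C implies P, and M$_\beta(\gamma)$ implies M$_\alpha(\gamma)$. For a Markov process, C says that the transition density is bounded. It also holds in location-scale models of any order whose scale is bounded away from zero and whose innovations are independent of the past and have bounded density.

(2) Either mixing assumption of Chen, Linton and Robinson implies M$_\alpha(1)$, which is enough in case (ii) for every $\kappa$. On the other hand, the bounds in P and C are not among their listed assumptions, and our K, B and D are more restrictive than theirs.

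Below, $C$ denotes a constant not depending on $n$, $\|\cdot\|$ is the largest absolute entry of an array, and $|\cdot|_2$ is the Euclidean norm. We need the following inequality of Dehling and Philipp (1982). If random vectors $U,V$ satisfy $|U|_2,|V|_2\le1$ and have strong mixing coefficient $\alpha$, then

$$|E\langle U,V\rangle-\langle EU,EV\rangle|\le C\alpha,\tag{3.1}$$

where $C$ is absolute, and in particular free of the dimension.

**Lemma 1** *Given $A,\varepsilon>0$, there are an integer $k_*$ and a constant $C$ with the following property. Let $B_1,\dots,B_p$ be random subsets of a set with at most $n^A$ elements, $n\ge2$. Suppose that $P(t\in B_j)\le n^{-\varepsilon}$ for all $t,j$, and that the strong mixing coefficient between $(B_1,\dots,B_j)$ and $(B_{j+1},\dots,B_p)$ is at most $\alpha$ for all $j$. Then*

$$P(\text{some }t\text{ lies in at least }k_*\text{ of the }B_j)\le Cp^{k_*}n^\varepsilon(\alpha+n^{-A}).$$

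*Proof.* Put $k_0=\lceil A/\varepsilon\rceil$ and $k_*=2^{k_0+1}k_0$. Fix $k_*$ of the sets, in their original order. There are at most $p^{k_*}$ choices. Intersect them in consecutive groups of $k_0$, and take the results as the leaves of a binary tree of depth $k_0+1$, in which each other node is the intersection of its children. Every node $B$ satisfies $P(t\in B)\le\pi:=n^{-A}+k_0\alpha$.

Let $U_B=|B|^{-1/2}1_B$, with $U_\emptyset=0$. By the Cauchy–Schwarz inequality,

$$|EU_B|_2^2\le\sum_tP(t\in B)\,EU_B(t)^2\le\pi.$$

Hence (3.1) gives $E\langle U_B,U_{B'}\rangle\le\pi+C\alpha$ for siblings $B,B'$. By Markov's inequality, outside an event of probability $Cn^\varepsilon(\alpha+n^{-A})$, all siblings satisfy

$$|B\cap B'|\le n^{-\varepsilon}(|B||B'|)^{1/2}.$$

The root then has at most $n^{A-\varepsilon(k_0+1)}<1$ elements. ∎

For a family of bounded functions $\psi_t$, let $\xi_i(t)$ be $\psi_t(X_i,X_{i+1})$ minus its mean. Write $S(\Delta)=\sum_{i\in\Delta}\xi_i$ for an interval of integers $\Delta$, and $S_l=S([1,l])$. The size of the family affects only the constants in the next bound.

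**Lemma 2** *Assume M$_\alpha(\gamma)$ and fix $A,\varepsilon>0$. Let the family have at most $n^A$ members, and let $m\le n$ and $q$ be positive integers. Suppose $P(|S_l(t)|>x)\le n^{-\varepsilon}$ for all $t$ and $l\le m$. Put $\Omega_q=\max\{\|S(\Delta)\|:\Delta\subset[1,m],\,|\Delta|\le q\}$. Then for large $n$, uniformly in $m,q,x$,*

$$P\{\|S_m\|>n^\varepsilon(x+\Omega_q)\}\le Cn^{2\varepsilon}mq^{-1-\gamma}.$$

*Proof.* We may assume $q<m$ and $A\ge\gamma$. Take $k_*$ from Lemma 1 and $p=\lceil n^{\varepsilon/(2k_*+2\gamma)}\rceil$. Starting from $[1,m]$, split every interval longer than $\max(p,q)$ into $p$ consecutive children whose lengths differ by at most one. The resulting tree has bounded depth, so it has at most $Cm/q$ internal nodes. Every leaf satisfies $\|S(\Delta)\|\le p\Omega_q$.

At an internal node $\Delta$ with children $\Delta_j$, let $B_j=\{t:|S(\Delta_j)(t)|>x\}$. Apply Lemma 1 separately to even and odd $j$, with $\alpha\le C(q/p)^{-\gamma}$. Except with probability $Cp^{k_*+\gamma}n^\varepsilon q^{-\gamma}\le Cn^{2\varepsilon}q^{-\gamma}$,

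$$\|S(\Delta)\|\le px+2k_*\max_j\|S(\Delta_j)\|.$$

If this holds at all internal nodes, iteration gives $\|S_m\|\le Cp(x+\Omega_q)$, and $Cp\le n^\varepsilon$ for large $n$. ∎

Call a family *local* if it has polynomially many members, each bounded in modulus by a fixed multiple of one of the functions

$$\frac{\lambda^{1/2}}{ab}1\{|X_{i+1}-y|\le2a,\ |X_i-z|\le2b\},\qquad\frac{\lambda^{1/2}}c1\{|X_i-z|\le2c\},\qquad(y,z)\in R.$$

**Lemma 3** *Assume B and one of (i)–(iii). There is $\delta>0$ such that the following holds for every local family and every $\varepsilon\in(0,\delta]$, uniformly in $n^{1-\delta}\le m\le n$. With $u=n^\varepsilon$, $Y=m^{-1/2}S_m$ and $\bar Y=Y1\{\|Y\|\le u\}$,*

$$P(\|Y\|>u)+\|E\bar Y\|+\max_{t,t'}|E\bar Y(t)\bar Y(t')-E\psi_t\psi_{t'}|=O(n^{-\delta}).$$

*Proof.* We have $|\psi_t|\le C\lambda^{-1/2}$, and P gives $E|\psi_t|\le C\lambda^{1/2}$ and

$$E|\psi_t(X_0,X_1)\psi_{t'}(X_j,X_{j+1})|\le\begin{cases}C\max(a,b),&j=1,\\ C\lambda,&j\ge2.\end{cases}\tag{3.2}$$

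Choose $\sigma>1/(1+\gamma)$ with $\sigma<(1-\kappa)/2$ in case (i), and $\sigma<(1+\kappa)/2$ otherwise. Put $q=\lceil n^\sigma\rceil$. Let $\delta_0>0$, independent of $\varepsilon$ and of the family, be small enough for the estimates below and for $nq^{-1-\gamma}\le n^{-\delta_0}$. We take $\delta=\delta_0/12$.

*Case (i).* Covariances at lag $j\ge2$ are bounded in modulus by $C\min(\lambda,\lambda^{-1}j^{-\gamma})$, and these bounds sum to $O(\lambda^{1-2/\gamma})$. Thus, for all $l$,

$$l^{-1}ES_l(t)S_l(t')=E\psi_t\psi_{t'}+O(n^{-\delta_0}).\tag{3.3}$$

For $v\ge1$ we have $\Omega_{\lceil vq\rceil}\le Cvq\lambda^{-1/2}\le vm^{1/2}$. Apply Lemma 2 with $\varepsilon/4$, $\lceil vq\rceil$ and $x=v(um)^{1/2}$. This yields

$$P(\|Y\|>vu)\le Cn^{\varepsilon-\delta_0}v^{-1-\gamma}.$$

Integration gives $E(\|Y\|^2;\|Y\|>u)\le Cn^{3\varepsilon-\delta_0}$. Together with (3.3), this proves the assertion.

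*Cases (ii) and (iii).* A window of measure $\omega\ge\lambda$ is hit at time $i$ with probability at most $C\omega$ given $\mathcal F_{i-1}$. The number $H$ of hits at the even, or at the odd, times of an interval of length $l$ therefore has $Ee^H\le e^{Cl\omega}$. Consequently, except with probability smaller than any prescribed power of $n$,

$$\|S(\Delta)\|\le CB(|\Delta|)\ \text{ for all }\Delta\subset[1,2n],\qquad B(l):=l\lambda^{1/2}+\lambda^{-1/2}\log n.\tag{3.4}$$

Note that $B(q)=O(n^{1/2-\delta_0})$. Truncating according to (3.4) and applying (3.1) in one dimension, we get, for $l\le n$,

$$E\big|E\{S(\Delta)(t)\mid\mathcal F_0\}\big|\le Cl^{-\gamma}B(l),\qquad\Delta\subset[l,2l].\tag{3.5}$$

Fix $t$. Following Wu and Mielniczuk (2002), separate the predictable part $D_i=E\{\xi_i(t)\mid\mathcal F_{i-1}\}$, which is bounded by $C\lambda^{1/2}$. Since $ED_1D_i=ED_1\xi_i(t)$ for $i\ge1$, (3.5) gives, for $j\le q$,

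$$\Big|\sum_{i=1}^jED_1D_i\Big|\le C\sum_{l=1,2,4,\dots;\ l\le q}\min\{l\lambda,\ l^{-\gamma}(l\lambda+\log n)\}\le C\{\lambda^{\gamma/(1+\gamma)}+\lambda q^{1-\gamma}\}\log^2n.$$

This is $O(n^{-2\delta_0})$, because $\lambda q^{1-\gamma}\le\lambda q^2/n$. Hence $E(D_1+\dots+D_l)^2\le Cln^{-2\delta_0}$ for $l\le q$.

Cut a longer sum into blocks of length $q$, and subtract from the $j$th block its conditional mean given $\mathcal F_{(j-2)q}$. The centred blocks of a given parity are orthogonal, and (3.5) bounds what was subtracted. So, for $l\le n$,

$$E|D_1+\dots+D_l|\le Cn^{1/2-\delta_0}+Cnq^{-1-\gamma}B(q)\le Cn^{1/2-\delta_0}.\tag{3.6}$$

The variables $\xi_i(t)-D_i$ of a given parity are martingale differences, bounded by $C\lambda^{-1/2}$ and with bounded conditional variances. Put $Y'(t)=m^{-1/2}\sum_{i\le m}(\xi_i(t)-D_i)$. The martingale Rosenthal inequality gives $EY'(t)^4\le C\{1+(m\lambda)^{-1}\}\le C$, and (3.2) gives

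$$EY'(t)Y'(t')=E\psi_t\psi_{t'}+O(n^{-\delta_0}).$$

Also $E|S_l(t)|\le Cm^{1/2}$ for $l\le m$, by (3.6). Lemma 2, with $\varepsilon/4$ and $x=(um)^{1/2}$, and (3.4) now yield $P(\|Y\|>u)\le Cn^{\varepsilon-\delta_0}$.

It follows that $\bar Y(t)-Y'(t)$ has $L^1$ norm $O(n^{(\varepsilon-\delta_0)/2})$ and $L^4$ norm $O(n^\varepsilon)$. By interpolation its $L^2$ norm is $O(n^{(\varepsilon-\delta_0)/6+2\varepsilon/3})=O(n^{-\delta})$, which completes the proof. ∎

We can now state the main result.

**Theorem 4** *Under Assumptions K, B, D and any one of (i)–(iii), $d_n$ is polynomially small.*

*In particular, let $a=b=c^{1/2}$ or $a=b=c$, with $a=n^{-\kappa/2+o(1)}$ and $1/3\le\kappa<1$. Then K, D, C and M$_\alpha(\gamma)$ for some $\gamma>1/2$ suffice.*

The proof uses Lindeberg's method with the smooth maximum of Chernozhukov, Chetverikov and Kato (2013). As in McLeish (1974), it works with realized squares rather than conditional variances. Lemma 1 controls these, so that a power of the dimension is paid only in the first-order term.

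*Proof.* Take $\delta$ from Lemma 3. Put $s=\lfloor n^{\delta_1}\rfloor$, $k=s^4$ and $g=\lfloor n/k^3\rfloor$. Here $0<\delta_1<\delta/13$ is so small that $\alpha_g=O(1/s)$ and

$$s^3\lambda^{-1/2}\alpha_g=O(1/s)\ \text{ in (i), (ii)},\qquad s^2\beta_g=O(1/s)\ \text{ in (iii)}.\tag{3.7}$$

The first requirement can be met because $\gamma>\kappa/2$. Let $u=n^\varepsilon$, where $\varepsilon>0$ will be chosen last.

*Step 1: discretization.* Write $Z_n=n^{-1/2}S_n$, with $\psi_t$ the normalized kernel functions of Section 2. By K and D,

$$E\psi_t\psi_{t'}=E\Gamma_n(t)\Gamma_n(t')+O(\max(a,b,c)).\tag{3.8}$$

For $t\in R$ and $t'\in I$ this holds because the left side is $O(\lambda/\max(b,c))=O(a)$.

Partition $R$ into rectangles with sides at most $a/s$ and $b/s$, and $I$ into intervals of length at most $c/s$. This needs $N\le Cs^2/\lambda$ pieces. Let $[t]$ be a representative of the piece containing $t$.

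On any grid of polynomial size, the functions $\psi_t$ and $s(\psi_t-\psi_{[t]})$ form a local family. Moreover $\psi_t$ is Lipschitz in $t$ with a polynomially bounded constant. Lemma 3 with $m=n$ therefore gives, except with polynomially small probability,

$$\sup_t|Z_n(t)|\le2u,\qquad\sup_t|Z_n(t)-Z_n([t])|\le2u/s.\tag{3.9}$$

The same holds for $\Gamma_n$, since Dudley's entropy bound makes the two expected suprema $O(\sqrt{\log n})$ and $O(\sqrt{\log n}/s)$. From now on vectors are indexed by the $N$ representatives. Let $\Gamma$ be the resulting Gaussian vector and $\Sigma$ its covariance matrix.

*Step 2: blocks.* Divide $[1,n]$ into $k$ blocks of length $m=\lfloor n/k\rfloor-g$, each followed by a gap of length between $g$ and $2g$. Let $\bar Y_j$ be the truncated normalized sum of Lemma 3 over block $j$, and put $H_j=k^{-1/2}(\bar Y_1+\dots+\bar Y_j)$. Apply Lemma 3 to every block and gap, and note that $mk/n=1+O(k^{-2})$. Except with probability $O(kn^{-\delta})$,

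$$\|Z_n-H_k\|\le Cuk^{-1/2}.\tag{3.10}$$

Arrange the blocks in $s^3$ consecutive groups of $s$, and let $\hat\Sigma_r$ be the average of $\bar Y_j\bar Y_j^{\mathsf T}$ over group $r$. We claim that, for some $\delta_2>0$ not depending on $\varepsilon$,

$$E\|\hat\Sigma_r-\Sigma\|\le Cu^2n^{-\delta_2}.\tag{3.11}$$

Split the group into $p=\lceil n^{\delta_2}\rceil$ consecutive subgroups of nearly equal size, at least $s^{1/2}$. Let $B_i$ be the set of pairs $(t,t')$ for which the average of $u^{-2}\bar Y_j(t)\bar Y_j(t')$ over subgroup $i$ differs from its mean by more than $s^{-1/8}$. That average has variance $O(s^{-1/2}+\alpha_g)$. So a given pair lies in $B_i$ with probability $O(s^{-1/4})\le n^{-\delta_1/5}$.

Apply Lemma 1 with exponents $A=4$ and $\delta_1/5$, taking $\delta_2<\delta_1/(8k_*)$. Except with probability $O(n^{-\delta_1/2})$, no pair lies in $k_*$ of the $B_i$, and then

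$$u^{-2}\|\hat\Sigma_r-E\hat\Sigma_r\|\le s^{-1/8}+Ck_*/p.$$

The left side never exceeds 2. Lemma 3 and (3.8) bound $\|E\hat\Sigma_r-\Sigma\|$, and (3.11) follows for small $\delta_2$.

*Step 3: comparison.* Let $F:\mathbb R^N\to[0,1]$ be smooth, with the sum of the absolute values of all its partial derivatives of orders one to three at most $\Lambda$. The functions $F_r(x)=EF(x+(1-r/s^3)^{1/2}\Gamma)$ obey the same bound. Put $x=H_{(r-1)s}$. Taylor's formula gives

$$F_{r-1}(x)-F_r(x)=\frac s{2k}\langle\nabla^2F_r(x),\Sigma\rangle+O\{\Lambda(sk^{-1}\log n)^{3/2}\}.$$

Within group $r$ we have $\|H_j-x\|\le suk^{-1/2}$. Expanding block by block, and then replacing each Hessian by its value at $x$, we obtain

$$F_r(H_{rs})-F_r(x)=k^{-1/2}\sum_{j\text{ in group }r}\langle\nabla F_r(H_{j-1}),\bar Y_j\rangle+\frac s{2k}\langle\nabla^2F_r(x),\hat\Sigma_r\rangle+O(\Lambda u^3s^2k^{-3/2}).$$

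Since $|\nabla F_r|_2\le\Lambda$ and $|\bar Y_j|_2\le uN^{1/2}$, (3.1) and Lemma 3 give

$$|E\langle\nabla F_r(H_{j-1}),\bar Y_j\rangle|\le C\Lambda(n^{-\delta}+uN^{1/2}\alpha_g).$$

In case (iii) we may replace $N^{1/2}\alpha_g$ by $\beta_g$. Indeed the inner product is bounded by $\Lambda u$, and the joint law of its arguments is within $\beta_g$ of the product law in total variation.

Subtract the two expansions, take expectations and sum over $r$. By (3.7) and (3.11),

$$|EF(H_k)-EF(\Gamma)|\le C\Lambda u^3(s^{-1}+n^{-\delta_2}).\tag{3.12}$$

*Step 4: bands.* Refine the partition of $R$ by that of $I$. On each resulting piece, freeze the coefficients in (2.2) and replace the two arguments by their representatives. This defines a linear form $\ell$ on $\mathbb R^N$ with two bounded nonzero coefficients, and $\operatorname{Var}\ell(\Gamma)$ is bounded away from zero.

On the event (3.9), $\hat f_c-f=O(c+u(n\lambda)^{-1/2})$ uniformly on $I$. Take $\varepsilon$ small. By (2.1), (3.9) and (3.10), except with polynomially small probability,

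$$|T_n-\ell(H_k)|\le1/u,\qquad|G_n-\ell(\Gamma)|\le1/u$$

on every piece.

Given a band, let $M(x)$ be the maximum of the affine functions $\ell(x)-\inf h_2$ and $\sup h_1-\ell(x)$, the extrema being taken over the corresponding piece. Terms equal to $-\infty$ are omitted. If none remains, or some term is $+\infty$, there is nothing to prove. Apart from the exceptional events, the band event for $T_n$ lies between $\{M(H_k)\le-1/u\}$ and $\{M(H_k)\le1/u\}$, and likewise for $G_n$ and $\Gamma$.

Denote the affine functions by $M_1,\dots,M_L$, where $L$ is polynomial in $n$. With $\tau=u\log(2L)$, put

$$F(x)=\varphi\Big(\frac u\tau\log\sum_ie^{\tau M_i(x)}\Big),$$

where $\varphi$ is smooth and decreases from 1 on $(-\infty,1]$ to 0 on $[2,\infty)$. Then $1\{M\le0\}\le F\le1\{M\le2/u\}$, and differentiation gives $\Lambda\le Cu^3\log^2n$.

Nazarov's inequality (see Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1) states that the maximum of $L$ jointly normal variables, with arbitrary means and variances bounded away from zero, falls in a given interval of length $v$ with probability at most $Cv\sqrt{\log(2L)}$. Applying it together with (3.12), for $M$ shifted by multiples of $1/u$, we find

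$$d_n\le Cu^6(s^{-1}+n^{-\delta_2})\log^2n+Cu^{-1}\sqrt{\log n}+\text{a polynomially small term}.$$

A small enough $\varepsilon$ completes the proof. ∎

The theorem leads to a confidence band that needs neither a block length nor an estimate of serial dependence. Form $\hat G_n$ and $\hat V_n$ by inserting the density estimates in $G_n$ and $V_n$, with noises independent of the data. For fixed $p\in(0,1)$, let $\hat x$ be the conditional $p$-quantile of $\sup_R|\hat G_n|/\hat V_n^{1/2}$, which can be simulated.

**Corollary 5** *Under the conditions of Theorem 4, if $n\lambda\max(a,b,c)^4\log n\to0$, then*

$$P\Big\{|\hat f_{abc}(y|z)-f(y|z)|\le\hat x\{\hat V_n(y,z)/(n\lambda)\}^{1/2}\text{ for all }(y,z)\in R\Big\}\to p.$$

*Proof.* By Step 4, moving the boundaries of a band by $o(1/\sqrt{\log n})$ changes its Gaussian probability by $o(1)$. By K and D, the bias $(n\lambda)^{1/2}(\bar f-f)$ is of this order.

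By (3.9), the density estimates converge uniformly at a polynomial rate. Hence, for some $\delta'>0$ and with probability tending to one, $\hat x$ lies within $n^{-\delta'}$ of the interval between the $(p-o(1))$- and $(p+o(1))$-quantiles of $\sup_R|G_n|/V_n^{1/2}$. These quantiles are $O(\sqrt{\log n})$. The random band is thus enclosed between two deterministic bands whose Gaussian probabilities tend to $p$, and Theorem 4 applies to both. ∎

## 4 Sharpness of the Mixing Rates

**Theorem 6** *Let K hold, let $a=b=c=n^{-\kappa/2}$ with $0<\kappa<1$, and let $I,J\subset(0,1)$ be disjoint. For any $\gamma>0$ in the range indicated, there is a stationary process satisfying D and*

*(a) P and M$_\beta(\gamma)$, if $\gamma<(1+\kappa)/(1-\kappa)$;*

*(b) C and M$_\beta(\gamma)$, if $\gamma<(1-\kappa)/(1+\kappa)$;*

*(c) C and M$_\alpha(\gamma)$, if $\gamma<\kappa/2$;*

*together with numbers $x_n$ such that $P(\sup_R|G_n|>x_n)\to0$ but $\limsup P(\sup_R|T_n|>x_n)>0$.*

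Renewal constructions of counterexamples go back to Davydov (1973). Ours insert episodes during which a random location is favoured. In (c) the episode raises the maximum, but it is too faint for both past and future to locate it.

*Proof. Construction.* Let $U_i$ be independent and uniform on $[0,1]$. Pairs $(U_{i+1},U_i)$ that fall in $R$ never overlap in time, because $I\cap J=\emptyset$. Choose squares $Q_1,Q_2,\dots$ in $R$ with disjoint projections on $I$.

Each square is divided into cells. Each cell carries its own independent, two-sided stationary sequence of points, marginally uniform on the cell. Replace the successive pairs falling in a cell by the successive terms of its sequence, term 1 going to the first such pair with $i\ge1$. The resulting process $\{X_i\}$ is stationary, with $f(z)=1$ on $(0,1)$ and $f(y,z)=1$ near $R$.

The square $Q=Q_k$ is tuned to a sample size $n=n_k$, to be chosen large. Limits below are as $n\to\infty$ with $Q$ fixed. Divide $Q$ into $N$ square cells of area $\omega$, each regarded as a torus. The sequence of a cell is a stationary concatenation of independent words. A word is an *episode* of length $l$ with probability $p=1/(n|Q|)$, and otherwise a single uniform point. Put $w=lp$.

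An episode has a uniform centre $\theta=(\theta_1,\theta_2)$. Given $\theta$, its terms are independent, with density $1+\eta(\chi-\lambda/\omega)$ relative to the uniform law, where

$$\chi(y,z)=K((y-\theta_1)/a)K((z-\theta_2)/a).$$

Fix $\varepsilon\in(0,1/10)$, put $\mu=\nu\eta l\lambda^{1/2}/(\omega n^{1/2})$, and choose the parameters as follows.

(a) Take $N=1$, $\eta=\omega/\lambda$ and $l=\lceil n^\sigma\rceil$, where $(1-\kappa)/2<\sigma<\min\{1/(1+\gamma),1-\kappa\}$.

(b) Take $N=1$, $\eta=1/(2\sup K^2)$ and $l=\lceil n^\sigma\rceil$, where $(1+\kappa)/2<\sigma<1/(1+\gamma)$.

(c) Take $\omega\sim\lambda\log n$, $l\sim(1-2\varepsilon)n\omega$, and $\eta$ such that $\mu=(1+\varepsilon)\{2\log(1/\lambda)\}^{1/2}$. Then $\eta\to0$.

In (a) and (b), $\mu$ grows like a power of $n$. In all cases $w\to0$, and $\operatorname{Var}\chi\sim\nu^2\lambda/\omega$ under the uniform law.

Case (c) needs one modification. Choose $\varepsilon$ small and an integer $r$ large, so that

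$$\kappa\{1-(1+6\varepsilon)(1+1/r)/2\}>\gamma.\tag{4.1}$$

Take $l$ divisible by $r$ and cut each episode into $r$ equal parts. Given $\theta$, replace the density $L$ of each part by a normalized multiple of $\min(L,D)$, where $D=\lambda^{-(1+6\varepsilon)/r}$. Under the original episode law, $\log L$ has variance $O(\log n)$ and mean asymptotic to

$$\frac{l\eta^2\nu^2\lambda}{2r\omega}\sim\frac{(1+\varepsilon)^2}{r(1-2\varepsilon)}\log\frac1\lambda.$$

Since $(1+\varepsilon)^2/(1-2\varepsilon)<1+6\varepsilon$, the modification is $o(1)$ in total variation, and each part now has density at most $2D$. Marginals remain uniform by translation invariance.

*Density bounds.* In (b) and (c), a term has relative density between $1/4$ and $4$ given the earlier terms. In (c) this is because changing one term changes $\min(L,D)$ by a factor $1+o(1)$. On $\{X_0\notin I\}$, the density of $X_1$ given $\mathcal F_0$ is therefore at most 4. Given $\mathcal F_{-1}$ and the event $\{X_0\in I\}$, the pair $(X_0,X_1)$ has density between $1/(4|I|)$ and $4/|I|$ on $I\times[0,1]$. Thus C holds with bound 16.

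In (a), at most two of $X_0,X_1,X_j,X_{j+1}$ are $y$-coordinates of replaced pairs, and at most two are $z$-coordinates. Two like coordinates from one episode have relative joint density at most $C/a$. Given the word lengths, $y$-coordinates are independent of $z$-coordinates. An episode is involved with probability at most $4w$. So $Q$ inflates the joint density by a factor at most $1+Cw/\lambda$, which tends to 1 because $\sigma<1-\kappa$. Choosing $n_k$ to make this factor at most $1+2^{-k}$ gives P.

*Mixing.* Condition on $\{U_i\}$ and let $j\ge3$. By stationarity of the cell sequences, the conditional laws of $(X_i)_{i\le0}$ and $(X_i)_{i\ge j}$ depend on disjoint sets of the $U_i$. So $\alpha_j$ and $\beta_j$ are at most the expectations of their conditional versions. Both coefficients are subadditive over independent components, while the maximal correlation is the supremum of those of the components (Bradley, 2005, Theorem 5.1).

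Whatever its past, a cell sequence is at a word boundary $l$ steps later with probability at least $1-w$. Coupling at such boundaries bounds its $\beta$-coefficient across $v$ omitted terms by $2^{-\lfloor v/l\rfloor}$. The number of terms omitted at lag $j$ dominates a binomial variable with parameters $\lfloor(j-2)/2\rfloor$ and $\omega$. Hence $Q$ contributes at most

$$CN\exp\{-j\omega/(Cl)\}\tag{4.2}$$

to either coefficient. This is $o(1)j^{-\gamma}$ uniformly for $j\ge j_0:=(l/\omega)\log^2n$.

For shorter lags in (a) and (b), note that past and future are independent given that the cut between them is a word boundary. This has probability at least $1-w$. So the contribution to $\beta_j$ is $O(w)=o(j_0^{-\gamma})$, since $\sigma(1+\gamma)<1$.

In (c), let $\phi$ and $\phi'$ be functions of the past and future of one cell sequence, with mean zero and variance one. Let $S$ be the number of terms of the current episode preceding the cut, with $S=0$ at a word boundary. Suppose $S=i>0$, and let $r_1$ parts of the episode meet the past and $r_2$ the future, so that $r_1+r_2\le r+1$.

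Unconditionally, the last $i$ terms are single words with probability at least $1/2$. The law of the past given $S=i$ is therefore at most $2(2D)^{r_1}$ times its unconditional law, and similarly for the future. By the Cauchy–Schwarz inequality,

$$E(|\phi\phi'|;S>0)\le CwD^{(r+1)/2},\qquad|E(\phi;S=0)|=|E(\phi;S>0)|\le CwD^{r/2}.$$

Given $S=0$, $\phi$ and $\phi'$ are independent. Thus the maximal correlation is at most $CwD^{(r+1)/2}$, for one cell and hence for all $N$ cells together. It bounds the strong mixing coefficient. Since $w=O(\lambda\log n)$ and $j_0\le n\log^2n$, it is $o(j_0^{-\gamma})$ by (4.1).

In each case, then, a large enough $n_k$ makes the contribution of $Q_k$ at most $2^{-k}j^{-\gamma}$ for all $j\ge3$. The mixing assumptions follow.

*Failure of the approximation.* Let $\mathcal E$ be the event that exactly one episode meets terms $1,\dots,\lceil2n\omega\rceil$ of the $N$ sequences, and that it lies within the first $(1-\varepsilon)n\omega$ terms of its own sequence. Since $Nn\omega p=1$, the probability of $\mathcal E$ tends to $(1-\varepsilon)e^{-2}$ in (a) and (b), and to $\varepsilon e^{-3+2\varepsilon}$ in (c). These limits do not depend on $Q$.

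With probability tending to one given $\mathcal E$, every cell is visited between $(1-\varepsilon)n\omega$ and $2n\omega$ times by time $n$, and the centre $\theta$ is farther than $a$ from the edge of its cell. The other squares then do not affect the estimates at $\theta$. We may also ignore the modification in (c).

If the episode were replaced by uniform points, $(n\lambda)^{1/2}(\hat f_{ab}(\theta)-1)$ and $(n\lambda)^{1/2}(\hat f_c(\theta_2)-1)$ would be $O_p(1)$, as for independent observations. Restoring it adds to the first a variable with variance $O(1+\mu)$ and mean

$$l\eta(n\lambda)^{-1/2}\operatorname{Var}\chi\sim\nu\mu.$$

It adds to the second a variable with mean $O(a\mu)$ and variance $O(l/n)$. As $\mu\to\infty$ and $\mu=O((n\lambda)^{1/2})$, we conclude that $T_n(\theta)=\nu\mu\{1+o_p(1)\}$ given $\mathcal E$.

Finally take $x_n=\nu(1+\varepsilon/2)\{2\log(1/\lambda)\}^{1/2}$. Here $V_n\to\nu^2$. A union bound on a grid of mesh $a/\log^2n$, with the entropy bound of Step 1 between grid points, gives $P(\sup_R|G_n|>x_n)\to0$. Along a sufficiently fast sequence $n_k$, $P(\sup_R|T_n|>x_n)$ stays bounded away from zero. ∎

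The thresholds in cases (ii) and (iii) are therefore exact for every $\kappa$, and that in case (i) is exact for $\kappa\ge1/3$. We have not settled what happens at the thresholds themselves, nor whether the exponent 2 in case (i) is needed when $\kappa<1/3$.

Two consequences are worth recording. For $\kappa>1/3$, part (a) shows that the strong mixing rate of Chen, Linton and Robinson, combined with P alone, does not support simultaneous inference. For $\kappa>(\sqrt{17}-3)/2$, part (c) and case (iii) show that, under C, strong mixing requires a strictly larger exponent than absolute regularity.
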